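# Enforcing Correct Symmetries Layer by Layer Enforces Incorrect Ones in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which maps deep transformers can approximate while being exactly equivariant to a compact group $G$. If every sublayer is equivariant, the network is automatically equivariant to an explicit group $G^+\supseteq G$, and the approximable maps are precisely the $G^+$-equivariant ones. For rotations of point clouds, $G^+$ contains the reflections, so no depth or width suffices to tell a shape from its mirror image. If only the end-to-end map has to be equivariant, nothing is lost: exactly equivariant standard pre-norm transformers are dense in all continuous equivariant maps. Hence an equivariant transformer cannot in general be replaced, or even approximated, by layerwise equivariant transformers of any size. For GELU and SiLU networks, we prove that the only way to escape $G^+$ is to break the symmetry in a normalization denominator. Adding gated MLPs or tensor product layers still leaves an exponential gap. With equivariant layers, detecting orientation in $\mathbb R^n$ takes width at least $1.88^n$ for large $n$, while a standard transformer of polynomial size does it with exact rotation invariance.

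## 1 Introduction

The optical activity of a molecule does not depend on how its coordinates are rotated, but it changes sign when they are reflected. A model for such a quantity should respect one symmetry and must not be invariant to the other. The usual way to build in a symmetry is to let the group act on the hidden features and to make each layer commute with the action. We would like to know what this recipe discards.

For one layer of multi-head self-attention (MHSA), Ông & Bökman (2026) give a complete answer. Every equivariant layer comes from a group action on clusters of heads, so there are no exotic equivariant weights. Choosing an equivariant architecture does cost expressivity, but for a finite group $G$ the loss is repaired by using $|G|$ times as many heads. They leave the case of an entire transformer open.

The available evidence suggests that depth changes little. Identifiable equivariant networks are layerwise equivariant (Shahverdi et al., 2026), generic LLaMA-style decoders are identifiable (Konda, 2026), and non-degenerate looped attention can only be equivariant stage by stage (Chen & Wang, 2026). However, equivariant weights are not generic, so these results leave room for exceptions.

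In this paper we show that the exceptions carry expressive power that layerwise models lack. First, we prove a structure theorem. A layerwise equivariant transformer always has the symmetries of a group $G^+\supseteq G$, which can be read off from the input and output representations, and this is the only obstruction to approximation. For continuous groups, $G^+$ is often much larger than $G$, and no amount of widening repairs the loss.

Second, we show that the same architecture contains enough exactly equivariant networks to approximate every continuous equivariant map. Their hidden states leave the symmetry and later return to it, without any error. The mechanism is layer normalization, and we prove that for GELU and SiLU there is no other.

Our results thus separate two notions that are usually identified:

*For exact equivariance (Theorem 2):* every equivariant polynomial with a small arithmetic circuit is a limit of small, exactly equivariant, standard transformers.

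*Against layerwise equivariance (Theorems 1 and 4):* constraining each layer imposes symmetries that the data need not have. Tensor product layers can remove them, but the price can be exponential in the dimension.

## 2 Preliminaries: Transformers and Equivariance

***Transformers.*** Let $V,W$ be nonzero Euclidean spaces and let $L\ge2$. A transformer is a map $T:V^L\to W^L$ of the following form. We add a class token $x_0:=0$ and embed the tokens as $z_i=Ex_i+p_i\in\mathbb R^D$ for $0\le i\le L$. The normalization is
$$N(z)=\frac{\Pi z}{\nu(z)},\qquad \nu(z)=\sqrt{|\Pi z|^2+\varepsilon},$$
where $\varepsilon>0$ and $\Pi$ is either the identity (RMSNorm) or the projection onto $\mathbf 1^\perp$ (LayerNorm). We call $\nu$ the *normalizer*. Each sublayer maps $z_i\mapsto z_i+\Delta(y)_i$, where $y_j=N(z_j)$ and $\Delta$ is MHSA or an MLP:
$$\Delta(y)_i=b+\sum_h\sum_{j=0}^L\operatorname{softmax}_j\big(\langle y_i,M_hy_j\rangle+\langle a_h,y_j\rangle\big)R_hy_j,\tag{1}$$
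$$\Delta(y)_i=b+\sum_k\sigma\big(\langle a_k,y_i\rangle+b_k\big)\,w_k.\tag{2}$$
Finally, the readout $T(x)_i$ is an affine function of $N(z_i)$, for $1\le i\le L$.

The gains and biases of the normalization are absorbed into these weights, and we put no rank constraint on the QK and OV matrices $M_h,R_h$. Sublayers may come in any order, since one can insert zero sublayers. The activation $\sigma$ is ReLU, GELU ($t\Phi(t)$, with $\Phi$ the Gaussian distribution function) or SiLU. All three satisfy
$$\sigma(t)-\sigma(-t)=t.\tag{3}$$
In a *gated* MLP, each term of the sum in (2) is also multiplied by an affine function of $y_i$. MLPs are not gated unless we say so.

***Equivariance.*** Let $G$ be a closed subgroup of $O(V)\times O(W)$, acting on each token, and let $G^\circ$ be its identity component. A map $F:V^L\to W^L$ is *equivariant* if $F(gx)=gF(x)$ for all $g\in G$ and all $x$.

**Definition 1.** A transformer is **layerwise equivariant** if there is a continuous orthogonal representation of $G$ on $\mathbb R^D$ for which the embedding, every sublayer and the readout are equivariant maps.

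Nothing is assumed about individual heads or neurons. Allowing a different representation after each sublayer would add nothing, because a sublayer differs from the identity by a bounded map. Limits and density always refer to uniform convergence on compact sets.

## 3 The Structure Theorem for Layerwise Equivariant Transformers

For a closed subgroup $K\subset G$, define its **hull** $\widehat K$ to be the group of orthogonal maps of $V\oplus W$ that fix every $K$-fixed vector and commute with every $K$-equivariant endomorphism. By Schur's lemma,
$$\widehat K=\prod_S U_S.\tag{4}$$
Here $S$ ranges over the nontrivial real irreps of $K$ occurring in $V\oplus W$. The factor $U_S$ is the full orthogonal, unitary or compact symplectic group of $S$, according to whether $S$ has real, complex or quaternionic type. It acts in the same way on each copy of $S$.

The hull contains $K$ and grows with $K$. Since $G$ normalizes $G^\circ$, we obtain a group
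$$G^+:=G\cdot\widehat{G^\circ}.$$
We also write $G_m\supseteq G^\circ$ for the intersection of all closed subgroups of $G$ of index at most $2m$.

**Theorem 1 (Structure of layerwise equivariant transformers).**

1. *A layerwise $G$-equivariant transformer with at most $m$ heads or neurons in each sublayer is $\widehat{G_m}$-equivariant, whatever its depth and embedding dimension.*
2. *A continuous map $V^L\to W^L$ is a limit of layerwise $G$-equivariant transformers if and only if it is $G^+$-equivariant.*

The proof is in Appendix B.

**Example 1 (Chirality).** Let $G=SO(3)$ act on $V=\mathbb R^3$, with scalar outputs. Then $G^+=O(3)$. A layerwise rotation-invariant transformer gives the same output on a point cloud and on its mirror image.

**Example 2 (Tensor outputs).** Let $G=O(3)$ act on $V=\mathbb R^3$ and on the space $W$ of traceless symmetric matrices, as for a quadrupole moment. Then $G^+=O(3)\times O(5)$ contains $(\mathrm{Id},-\mathrm{Id})$, so every layerwise equivariant transformer is identically zero.

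**Example 3 (Relative phases).** Let $SO(2)$ act on the Fourier coefficients of frequencies $1,\dots,n$ of a signal on the circle, with scalar outputs. Then $G^+=U(1)^n$. The model is insensitive to shifting each frequency by a different amount.

The reason behind Theorem 1 is that an equivariant sublayer only sees the group through its linear and quadratic invariants. The following notion makes this precise.

**Definition 2.** A map between orthogonal representations of a compact group $K$ has **order $r$** if it is a finite sum
$$u\mapsto\sum_\alpha\phi_\alpha(I(u))\,B_\alpha(u),$$
where the $B_\alpha$ are $K$-equivariant polynomial maps of degree at most $r$, $I$ is a tuple of $K$-invariant polynomials of degree at most $r+1$, and the $\phi_\alpha$ are arbitrary real functions.

**Proposition 1.** *In a layerwise $G$-equivariant transformer with at most $m$ heads or neurons per sublayer, the embedding, the sublayers and the readout have order one with respect to $G_m$. If gated MLPs are allowed, they have order two.*

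## 4 Exact Equivariance without Equivariant Layers

One might now expect that every equivariant transformer is $G^+$-equivariant. Our second main result says that, up to approximation, exact equivariance imposes no further constraint at all. We measure a polynomial map by the number of multiplications in an arithmetic circuit for it, with affine combinations free.

**Theorem 2.** *Let $P:V^L\to W^L$ be a polynomial map computable with $s$ multiplications, and put $\bar s=s+L(\dim V+\dim W)$. For every $c>\varepsilon$ there is a transformer $T_c$ with $O(\bar s)$ sublayers, embedding dimension and MLP width $O(\bar s^2)$, and a single attention head, such that for all $x\in V^L$*
$$T_c(x)_i=\beta_i^{13}\,P\big(\beta_i^{12}\mu\big)_i,\qquad \mu=(\alpha_1^{25}x_1,\dots,\alpha_L^{25}x_L),\tag{5}$$
*where*
$$\alpha_j=\sqrt{\frac{c}{c+1+|x_j|^2}},\qquad\beta_i=\sqrt{\frac{c}{c+1+|x_i|^2+|\mu|^2}}.$$
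*In particular, $T_c\to P$ as $c\to\infty$, and if $P$ is $G$-equivariant then every $T_c$ is exactly $G$-equivariant.*

The last sentence holds because $\alpha_j$ and $\beta_i$ depend only on the norms of the tokens. For the same reason, $T_c$ also inherits any symmetry of $P$ that permutes tokens.

The proof (Appendix C) uses the normalization as a divider. A bias changes the squared normalizer $q$ by a linear function of the hidden state, and nested divisions give a product:
$$\cfrac{g}{q-\cfrac{f}{q+f/q}}-\frac gq=\frac{fg}{q^3}.\tag{6}$$
The shifted denominators are not invariant, but they cancel. The main work is to store intermediate results without disturbing later normalizers, and to do so in polynomial width.

**Corollary 1.** *Exactly $G$-equivariant transformers are dense in the continuous $G$-equivariant maps. Suppose also that $G$ acts faithfully on $V$ and $L\ge\dim V$. Then every equivariant transformer is a limit of layerwise equivariant ones if and only if $G^+=G$.*

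The construction also yields architectures that are equivariant by design. Apply Theorem 2 jointly to a basis of the equivariant polynomial maps of a given degree, and train only their linear combination in the readout.

For finite groups $G^+=G$, but a quantitative gap remains.

**Example 4 (Modular addition).** Let $p\ge5$ be prime and encode $a\in\mathbb Z/p$ as $e^{2\pi\mathrm ia/p}\in V=\mathbb C$. Addition becomes $P(x)_i=x_1x_2$, which is $C_p$-equivariant for the doubled action on $W=\mathbb C$. By (5), one fixed transformer outputs a positive multiple of $x_1x_2$ and is exactly $C_p$-equivariant for all $p$ at once.

On the other hand, if $2m<p$ then $G_m=C_p$, whose hull $U(1)\times U(1)$ contains $(\mathrm{Id},-\mathrm{Id})$. So a layerwise equivariant transformer needs a sublayer with at least $p/2$ heads or neurons to output anything but zero. An overhead of order $|G|$, as in group averaging, cannot be avoided by adding depth or tolerating error.

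Our next result shows that non-invariant normalizers are the only way out of Theorem 1.

**Theorem 3.** *Let $T$ be a $G$-equivariant transformer with GELU or SiLU activation. If every normalizer occurring in $T$ is a $G^\circ$-invariant function of the input, then $T$ is $G^+$-equivariant. The same conclusion holds if $T$ has no normalization.*

The proof is in Appendix D. No sublayer is assumed to be equivariant. For instance, the hypothesis holds whenever the vectors $\Pi z_i$ transform orthogonally on actual inputs, whatever the sublayers do elsewhere. Thus a GELU transformer can be exactly rotation-invariant and detect chirality if it has layer normalization, and cannot if it has none.

## 5 A Lower Bound on the Width of Tensor Product Networks

Architectures for continuous groups usually avoid Examples 1–3 by adding new layers. Clebsch–Gordan products with distance-dependent coefficients (Thomas et al., 2018) and geometric products (Brehmer et al., 2023) have order two. By Proposition 1, so do equivariant gated MLPs. We now bound the cost of this remedy.

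**Theorem 4.** *Let $r\ge2$, $n>r+1$ and $k=\lceil n/(r+1)\rceil$. Let $F:(\mathbb R^n)^L\to\mathbb R$ be a composition of any number of maps of order $r$ with respect to $SO(n)$. If all irreducible summands of the hidden representations have dimension less than $\frac12\binom nk$, then $F$ is $O(n)$-invariant.*

*Conversely, summands of dimension at most $\binom nk$ suffice to compute $\det(x_1,\dots,x_n)$.*

The proof is in Appendix E. Multiplicities are unrestricted, so edge features and extra channels do not help.

**Example 5 (Orientation).** The task is to predict the sign of $\det(x_1,\dots,x_n)$ for independent standard Gaussian $x_i\in\mathbb R^n$. An $O(n)$-invariant classifier has accuracy exactly $1/2$. For $r=2$, doing any better with equivariant layers requires width
$$\tfrac12\tbinom{n}{\lceil n/3\rceil}=(27/4)^{n/3-o(n)},$$
which exceeds $1.88^n$ for large $n$. The determinant can be computed with $O(n^4)$ multiplications (Berkowitz, 1984). So Theorem 2 gives an exactly $SO(n)$-invariant standard transformer of polynomial size whose output has the correct sign on every input.

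## 6 Summary, Limitations & Future Work

We identified the closure of layerwise equivariant transformers (Theorem 1) and of all exactly equivariant transformers (Corollary 1). We traced the difference to the normalization (Theorem 3) and showed that equivariant layers of bounded order can need exponential width to make up for it (Theorem 4).

*Precision and training.* Our statements concern exact real arithmetic. The networks in Theorem 2 have large constants and poorly conditioned weights, and we do not claim that training finds them. Theorem 3 does suggest a diagnostic for models trained on chiral data, namely how much their normalizers vary along an orbit.

*Other architectures.* We have not treated post-norm transformers, and Theorem 3 does not cover ReLU. Definition 1 concerns orthogonal actions and individual sublayers.

*Exact representability.* We describe closures. A description of all equivariant weights of a deep transformer of a given size remains open. Theorem 2 shows that it has to go beyond actions on heads and neurons.

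## A Related Work

*Layerwise and end-to-end equivariance.* Our starting point is the single-layer theorem of Ông & Bökman (2026), including their remark that a connected group must fix every active head cluster. Shahverdi et al. (2026) derive layerwise equivariance from identifiability, which they conjecture in a weak form for MLPs and plain attention stacks. We do not address those architectures, but Corollary 1 shows that the conclusion fails for transformers with normalization and orthogonal latent actions. There is no conflict with Konda (2026), whose parameter identifiability theorem assumes an embedding onto the whole residual stream and excludes opposite neurons. Identity (3) already produces non-layerwise weights in shallow ReLU networks (Agrawal & Ostrowski, 2022). There the group is finite and widening restores layerwise equivariance.

*Limits of equivariant layers.* Pacini et al. (2024) show that equivariant pointwise activations force invariance for connected compact groups. Transformers do carry non-invariant features, and Theorem 1 describes what they can do with them. It is well known that inner products miss orientation (Weyl, 1939; Villar et al., 2021). Santos-Escriche et al. (2026) find nearly invariant attention maps in transformers trained with rotation augmentation. Precedents for Theorem 4 are the tensor order bound for alternating groups (Maron et al., 2019) and the lower bounds for symmetric computation of the determinant (Landsberg & Ressayre, 2016; Dawar & Wilsenach, 2022).

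*Computing with normalization.* Akyürek et al. (2023) use layer normalization for approximate division, and Ni et al. (2024) study it as a nonlinearity. Eq. (6) is a variant of Hua's identity (Hua, 1949), which recovers products from inverses.

*Functional transcendence.* Lemma 5 uses the method of Ax (1971); see Blázquez-Sanz et al. (2021) for general theorems of this type. Independence of exponentials has been applied to attention by Marcotte & Bruna (2026) and Konda (2026), among others.

## B Proof of Theorem 1

### B.1 Proof of Proposition 1

Put $K=G_m$. Every continuous action of $G$ on at most $2m$ points is trivial on $K$. The embedding is affine and equivariant, so it has order one.

Consider the increment $\Delta\circ N$ of a sublayer, or the readout. This map is equivariant. Suppose first that $G$ does not commute with $\Pi$. Then we are using LayerNorm, and $v:=g\mathbf 1\notin\mathbb R\mathbf 1$ for some $g$. The map is unchanged by adding $t\mathbf 1$ to all tokens, hence by equivariance also by adding $tv$. Since $N(z_i+tv)\to\Pi v/|\Pi v|$ as $t\to\infty$, the map is constant and has order one.

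We may therefore assume that $Y=\operatorname{im}\Pi$ is a subrepresentation. Then $N$ is equivariant and maps onto the open unit ball of $Y$, so $\Delta$ is equivariant on tokens from this ball. We restrict all input weights to $Y$. The readout is an equivariant affine function of $N(z_i)$, so it has order one.

*Attention.* We repeat the argument of Ông & Bökman (2026), with biases as in Chen & Wang (2026). Let $\theta(t)=e^t/(L+e^t)$. Lemma 1 of the former paper states that $\theta^{(k)}(0)\ne0$ for all $k\ge0$ when $L\ge2$ is an integer.

Suppose a map of the form (1), with distinct pairs $(M_h,a_h)$, vanishes on the ball. Take all tokens equal to $y$, change token $0$ to $y+\tau v$, and compare the outputs at token $1$. For small $\tau$ this gives
$$\sum_h\theta(\tau t_h)R_hv=0,\qquad t_h=\langle M_h^\top y+a_h,v\rangle.$$
Hence $\sum_ht_h^kR_hv=0$ for all $k\ge0$. For generic $(y,v)$ the $t_h$ are distinct, so the Vandermonde matrix is invertible and all $R_h$ vanish.

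Merge the heads of $\Delta$ that have equal $(M_h,a_h)$, and drop those with $R_h=0$. Applying the above to $\Delta-g\Delta g^{-1}$ shows that $G$ permutes the remaining triples $(M_h,a_h,R_h)$. There are at most $m$ of them, so $K$ fixes each one. The attention weights and the normalizers are then functions of $K$-invariants of degree at most two, and the sublayer has order one.

*MLPs.* Let $r=1$, or $r=2$ in the gated case. For a line $\lambda\subset Y$, let $F_\lambda$ be the sum of the terms of (2) with $\mathbb Ra_k=\lambda$. In orthogonal coordinates $(t,s)$ with $t$ along $\lambda$, it has the form $A(t)+\sum_js_jB_j(t)$.

We claim that if a finite sum of functions of this form, over distinct lines, is polynomial on the ball, then so is each summand. We use the standard argument for ridge functions (cf. Buhmann & Pinkus, 1999). Fix $\lambda$. For each other line $\lambda'$, choose $v$ orthogonal to $\lambda'$ but not to $\lambda$, so that $\partial_v^2F_{\lambda'}=0$. Apply all these operators and a high power of $\partial_t$, in the sense of distributions. For some $M$ and constants $c_j$ we get
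$$A^{(M)}+\sum_js_jB_j^{(M)}+\sum_jc_jB_j^{(M-1)}=0.$$
So $B_j^{(M)}=0$ and then $A^{(M+1)}=0$, proving the claim.

Applied to $\Delta-g\Delta g^{-1}$, the claim shows that $G$ permutes the lines for which $F_\lambda$ is not polynomial. These lines contain at most $2m$ unit vectors, so $K$ fixes them pointwise.

Each polynomial $F_\lambda$ has degree at most $r$. For ReLU, this is because it is piecewise of degree at most $r$. For GELU and SiLU, it equals the same polynomial on all of $Y$ by analyticity, and it grows like $O(|y|^r)$.

Thus $\Delta$ is a polynomial of degree at most $r$ plus terms in which $\sigma(\langle a_k,y\rangle+b_k)$ has a $K$-fixed $a_k$. Averaging over $K$ leaves $\Delta$ and these activations unchanged and makes the polynomial factors equivariant. Hence the sublayer has order $r$. ∎

### B.2 The forced symmetries

Using (4), let $\widehat K$ act on any orthogonal representation of $K$: the factor $U_S$ acts on each copy of $S$, and all other irreps are fixed pointwise. By Schur's lemma, this action commutes with every $K$-equivariant linear map between any two representations. It is orthogonal and fixes the $K$-fixed vectors. It therefore commutes with equivariant affine maps and preserves invariants of degree at most two.

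So every map of order one is $\widehat K$-equivariant, and part 1 follows from Proposition 1. Since $\widehat{G^\circ}\subset\widehat{G_m}$ and equivariance passes to limits, we also get the "only if" direction of part 2.

### B.3 Approximating $G^+$-equivariant maps

Put $K=G^\circ$. Let $F$ be continuous and $G^+$-equivariant, and fix a ball about the origin in $V^L$. Write $X=(1,x)\in\mathbb R\oplus V^L$.

By the Weierstrass theorem and averaging, $F$ is approximated on the ball by a $\widehat K$-equivariant polynomial $P$. The first fundamental theorem of invariant theory (Weyl, 1939) says that the real polynomial invariants of $O(n)$, $U(n)$ or $Sp(n)$ on copies of the defining representation are generated in degree two. By (4), the invariant $\langle P(x),w\rangle$ on $V^L\oplus W^L$ is thus a polynomial in invariants of degree at most two. Taking the part linear in $w$ gives
$$P(x)=\sum_\alpha\phi_\alpha(I(x))\,R_\alpha X,$$
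with polynomials $\phi_\alpha$, $K$-equivariant linear maps $R_\alpha$, and a tuple $I$ of $K$-invariants of degree at most two.

Let $\theta_0=\theta-\theta(0)$. As $\theta_0$ is continuous and not a polynomial, its compositions with affine functions span a dense space of continuous functions (Leshno et al., 1993). An affine function of $I(x)$ has the form $\langle X,MX\rangle$ with $M$ $K$-equivariant. So $F$ is approximated by
$$F_1(x)=\sum_h\theta_0(\langle X,M_hX\rangle)R_hX,$$
with all $M_h,R_h$ $K$-equivariant. Averaging over the finite group $G/K$ does not increase the error, so we may assume that the list of pairs $(M_h,R_h)$ is $G$-stable.

We first approximate $F_1$ without normalization. The residual stream is
$$\mathbb R^{L+1}\oplus V\oplus V^L\oplus W^L\oplus W,$$
and token $i$ starts as $(e_i,x_i,0,0,0)$. For any self-map $\pi$ of $\{0,\dots,L\}$, a head with invariant scores $t\langle e_{\pi(i)},e_j\rangle$ lets token $i$ read from token $\pi(i)$ in the limit $t\to\infty$. We use three attention sublayers.

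1. For $1\le j\le L$, head $j$ copies the input slot into block $j$ of $V^L$. Token $0$ reads from token $j$, and all other tokens read the value $x_0=0$ from token $0$. Together with the zeroth position coordinate, this slot now holds $X$ at token $0$ and zero elsewhere.
2. Apply the heads $(M_h,R_h)$ and one further head $(0,-\sum_hR_h)$ to these vectors, writing to $W^L$. Token $0$ receives $F_1(x)$. The other tokens attend uniformly in every head and receive zero.
3. Head $j$ copies block $j$ of $W^L$ into the output slot. Token $j$ reads from token $0$, and all other tokens read zero from token $1$.

All three sublayers are $G$-equivariant. To restore the normalization, scale the stream by $\eta$ and use $(\sqrt\varepsilon/\eta)N(\eta z)\to z$ as $\eta\to0$. For LayerNorm, first identify the stream isometrically with $\mathbf 1^\perp$ and let $G$ fix $\mathbf 1$. ∎

## C Proof of Theorem 2

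### C.1 Step 0: States and frames

For LayerNorm we work inside $\mathbf 1^\perp$, so we may assume $\Pi=\mathrm{Id}$. By (3), an MLP sublayer with $2D$ neurons can implement
$$z\mapsto z+AN(z)+b$$
for arbitrary $A$ and $b$. All sublayers but one will have this form. Unused coordinates of the stream hold zero and are omitted from the notation.

Fix a set $\Omega$ of inputs and a positive function $q$ on it.

- A **state** is a vector-valued function $z=(\kappa,z')$ on $\Omega$ such that $\kappa$ is a positive constant and $|z|^2+\varepsilon=q$.
- A **feature** is a linear combination of the coordinates of the state. Constants are features.
- A **frame** is a tuple $y=(\gamma,y')$ of features such that $\gamma$ is a positive constant and $|y|^2=q$. We write $[y]$ for the span of its entries.

Our sublayers will transform states into states with the same $q$, never losing a feature. A frame acts as a short substitute for the state, which keeps the width polynomial.

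### C.2 Step 1: Division

Let $h\in[y]$, and write $h=a_0+\langle a,y'\rangle$. Define
$$y^h=\Big(\sqrt{\gamma^2+a_0-|a|^2/4},\ y'+a/2\Big).$$
Define $z^h$ in the same way from the expression of $h$ in the coordinates of $z$. We call $h$ an *admissible shift* if both radicands are positive. In that case
$$|y^h|^2=|z^h|^2+\varepsilon=q+h,$$
and $y^h,z^h$ have the same spans as $y,z$.

**Lemma 1.** *Let $y$ be a frame of length $k$ and let $h\in[y]$ be admissible. Two sublayers and $k$ new coordinates produce a state with a frame of length $2k$ and span $[y]+(q+h)^{-1/2}[y]$.*

*Proof.* The first sublayer adds the constant vector $z^h-z$, so the normalizer becomes $\sqrt{q+h}$. Since $y^h$ is a linear function of $z^h$, the unit vector $v=y^h/\sqrt{q+h}$ is a linear function of $N(z^h)$.

Let $\delta=\frac12\min(\kappa,\gamma)$. The second sublayer writes $\delta v$ into the new coordinates and uses its bias to produce $(\sqrt{\kappa^2-\delta^2},\,z',\,\delta v)$. This is a state, and $(\sqrt{\gamma^2-\delta^2},\,y',\,\delta v)$ is the required frame. ∎

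We call this operation a *division*. Two divisions with the same shift put $(q+h)^{-1}[y]$ in the span of the frame.

The constants $\kappa,\gamma$, the matrix expressing the frame in the state, and the coefficients expressing the old entries and their quotients by $\sqrt{q+h}$ in the new frame all depend continuously on the previous data and the coefficients of $h$. Consider a fixed finite sequence of divisions in which the coefficients of the shifts are continuous in a parameter $\tau$ and vanish at $\tau=0$. At $\tau=0$ all radicands are positive, so all shifts are admissible for small $\tau$.

### C.3 Step 2: Multiplication

**Lemma 2.** *If $f,g\in[y]$, then six divisions produce a frame whose span contains $fg/q^3$.*

*Proof.* Perform two divisions with each of the shifts
$$h_0=0,\qquad h_1=\frac{\tau f}{q},\qquad h_2=-\frac{\tau f}{q+h_1},$$
in this order. Each shift lies in the span when it is needed, and all are admissible for small $\tau\ne0$. Since $q+h_2=q^3/(q^2+\tau f)$, the final span contains
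$$\frac g{q+h_2}-\frac gq=\frac{\tau fg}{q^3}.\qquad∎$$

Iterating Lemma 2 would make the frame grow exponentially. The next lemma shortens it after each product.

**Lemma 3.** *Let $y$ be a frame of length $k$ with an entry $\zeta q^{-1/2}$, where $\zeta\neq0$ is constant, and let $f,g\in[y]$. Then $O(1)$ sublayers and $O(k)$ new coordinates produce a frame of length $k+2$ that again has such an entry and whose span contains $[y]$ and $fg/q^6$.*

*Proof.* Use Lemma 2 to obtain $p=fg/q^3$, and again to obtain $p^2/q^3$. Six divisions with shift zero give $p/q^3$, $p^2/q^4$ and $p^2/q^5$. One more division, with $h=-\tau^2p^2/q^4$ for a small $\tau\ne0$, gives the feature
$$v=\frac{1-\tau^2p^2/q^5}{\sqrt{q+h}}=\frac{\sqrt{q+h}}{q},\qquad\text{which satisfies}\qquad v^2+\Big(\frac{\tau p}{q^3}\Big)^2=\frac1q.$$
These nineteen divisions use $O(k)$ coordinates. Now return to the original frame $y$ and replace its entry $\zeta q^{-1/2}$ by the three features
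$$\frac{\zeta}{\sqrt2}\Big(q^{-1/2},\ \frac{\tau p}{q^3},\ v\Big).$$
The squared norm is unchanged, so the result is a frame. ∎

**Lemma 4.** *Suppose $(\sqrt c,u)$ is a frame, with $u:\Omega\to\mathbb R^n$, and let $Q$ be a polynomial map on $\mathbb R^n$ computable with $s\ge1$ multiplications. Then $O(s)$ sublayers and $O(s(n+s))$ new coordinates produce a state in which every component of $Q\big((c/q)^6u\big)$ is a feature.*

*Proof.* By expanding products, we may assume that each multiplication takes two linear combinations, without constant term, of inputs and earlier products. Let $m_1,\dots,m_s$ be the products, evaluated at the input $(c/q)^6u$.

One division with shift zero gives a frame with an entry $\zeta q^{-1/2}$. Suppose that the span of the frame contains the components of $u$ and $q^6m_1,\dots,q^6m_{j-1}$. If $m_j=\ell\ell'$, then $q^6\ell$ and $q^6\ell'$ lie in the span. Lemma 3 adds $(q^6\ell)(q^6\ell')/q^6=q^6m_j$. The frame has length $O(n+s)$ throughout.

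Finally, twelve divisions with shift zero make $(c/q)^6u$ and all the $m_j$ features. The outputs are affine combinations of these. ∎

### C.4 Step 3: Assembling the transformer

Let $\Omega$ be the set of pairs $(x,i)$ with $0\le i\le L$. Embed token $i$ as $(\sqrt{c-\varepsilon},x_i,e_i)$. This is a state for $q=c+1+|x_i|^2$, with frame $(\sqrt c,x_i,e_i)$.

Apply Lemma 4 to $Q(v,t)=(t_1v,\dots,t_Lv)$, where $v\in V$ and $t\in\mathbb R^{L+1}$. At token $i\geq 1$, the resulting features equal $\alpha_i^{24}x_i$ in block $i$ and zero in the other blocks. At token $0$ they vanish.

Next, one uniform attention head averages these features, multiplied by $(L+1)\sqrt c$, into new coordinates. The head reads the stream divided by $\sqrt q$, so every token receives $\mu=(\alpha_j^{25}x_j)_j$. The stream is now a state for $q'=q+|\mu|^2$, with frame $(\sqrt c,x_i,e_i,\mu)$.

Apply Lemma 4 again, to $Q'(v,t,\mu)=\sum_{j=1}^Lt_jP(\mu)_j$. At token $i\ge1$ this gives the features $\beta_i^{12}P(\beta_i^{12}\mu)_i$. The readout multiplies them by $\sqrt{c/q'}=\beta_i$, which yields (5). Both $Q$ and $Q'$ have $O(\bar s)$ inputs and multiplications, so the size is as claimed. ∎

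### C.5 Proof of Corollary 1

Equivariant polynomials are dense in the continuous equivariant maps, by the Weierstrass theorem and averaging. Theorem 2 then gives the first claim. If $G^+=G$, Theorem 1 shows that every equivariant transformer is a limit of layerwise equivariant ones.

Conversely, suppose that this is the case. By density and Theorem 1, every continuous $G$-equivariant map commutes with each $h\in G^+$. Choose $x$ whose tokens span $V$, so that its stabilizer in $G$ is trivial. By the Tietze theorem and averaging, a continuous equivariant map can take any value $w$ at $x$ while vanishing on any one other orbit. Taking $w\ne0$ forces $hx=gx$ for some $g\in G$. Then $hw=gw$ for all $w\in W^L$, so $h=g$. ∎

## D Proof of Theorem 3

Put $K=G^\circ$, with its Haar probability measure. We construct a second network $\bar T$ whose nonlinearities only see quadratic invariants, and then show that $\bar T=T$. If $T$ has no normalization, omit the steps concerning $\nu$.

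### D.1 Step 1: The averaged network

Write $\sigma(t)=t\varphi(t)$, where $\varphi$ is $\Phi$ or the logistic function. The network $\bar T$ uses the weights of $T$, with one change. Whenever an attention score, an argument of $\varphi$, or a squared normalizer has been computed as a function $f$ of the input, it is replaced by $x\mapsto\int_Kf(kx)\,dk$ before being used.

Write $X=(1,x)$. We claim that every hidden coordinate of $\bar T$ has the form $\langle a(x),X\rangle$ with $a$ a $\widehat K$-invariant function. This holds after the embedding. If it holds before a sublayer, then each quantity to be averaged has the form $\langle X,M(x)X\rangle$ with $M$ $\widehat K$-invariant. Its average is $\langle X,\bar M(x)X\rangle$, where $\bar M(x)=\int k^{-1}M(x)k\,dk$. The matrix $\bar M(x)$ commutes with $K$, hence with $\widehat K$, so the average is $\widehat K$-invariant. The sublayer therefore forms affine combinations of hidden coordinates with $\widehat K$-invariant coefficients, which proves the claim.

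The same applies to the readout, so $\bar T(x)=A(x)X$ with $A$ $\widehat K$-invariant. If $\bar T=T$, then equivariance gives
$$T(x)=\int k^{-1}T(kx)\,dk=\Big(\int k^{-1}A(x)k\,dk\Big)X,$$
and the right-hand side is $\widehat K$-equivariant. It remains to show that $\bar T=T$.

### D.2 Step 2: Algebraic independence on an orbit

The real-analytic functions on the connected group $K$ form an integral domain. Let $\mathcal O$ be the $\mathbb R$-subalgebra generated by the matrix entries of $K$ on $V\oplus W$, and let $\mathbb F_0$ be its fraction field. Compact linear groups are real algebraic, so $\mathbb F_0$ has transcendence degree $\dim K$ over $\mathbb R$. We write $\partial$ for an arbitrary left-invariant vector field.

**Lemma 5.** *Let $\phi_1,\dots,\phi_a,f_1,\dots,f_b$ be analytic functions on $K$, and put*
$$\mathbb F=\mathbb F_0\big(e^{\phi_1},\dots,e^{\phi_a},\Phi(f_1),\dots,\Phi(f_b)\big).$$
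*Assume that:*

- *$\mathbb F$ contains all $\phi_\alpha$ and $f_j$ and is closed under every $\partial$;*
- *the $\phi_\alpha$ are $\mathbb Q$-linearly independent modulo constants;*
- *the $f_j$ are nonconstant and distinct up to sign, and each $f_j^2/2$ is a constant plus an integer combination of the $\phi_\alpha$.*

*Then the $a+b$ displayed generators are algebraically independent over $\mathbb F_0$.*

*Proof.* We work in the space $\Omega_{\mathbb F/\mathbb R}$ of Kähler differentials, whose dimension over $\mathbb F$ is the transcendence degree of $\mathbb F$. Put $u_j=e^{-f_j^2/2}$ and $\Psi_j=\sqrt{2\pi}\,\Phi(f_j)$, so that $\partial\Psi_j=u_j\partial f_j$. Define
$$\omega_\alpha=\frac{de^{\phi_\alpha}}{e^{\phi_\alpha}}-d\phi_\alpha,\qquad\eta_j=\frac{du_j}{u_j}+f_j\,df_j,\qquad\xi_j=d\Psi_j-u_j\,df_j-\Psi_j\eta_j.$$
Each $\eta_j$ is an integer combination of the $\omega_\alpha$, with the same coefficients as $-f_j^2/2$ has in the $\phi_\alpha$.

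All these forms vanish on every $\partial$, and the $\partial$ span a space of dimension $\dim K$ over $\mathbb F$. If the $\omega_\alpha$ and $\xi_j$ are linearly independent, then $\mathbb F$ has transcendence degree at least $\dim K+a+b$, and we are done.

The Lie derivative, given by $\mathcal L_\partial(v\,dw)=\partial v\,dw+v\,d(\partial w)$, and the exterior derivative satisfy
$$\mathcal L_\partial\omega_\alpha=0,\qquad\mathcal L_\partial\xi_j=0,\qquad d\omega_\alpha=0,\qquad d\xi_j=\eta_j\wedge\xi_j,$$
by direct computation. Suppose one of the forms is a combination of independent ones among the others. Applying $\mathcal L_\partial$ shows that the coefficients are killed by every $\partial$, so they are real constants.

*The $\omega_\alpha$ are independent.* We use Proposition 4 of Rosenlicht (1976): if $c_i\in\mathbb R$ are $\mathbb Q$-linearly independent and $\sum_ic_i\,dv_i/v_i+dw=0$ in $\Omega_{\mathbb F/\mathbb R}$, then every $v_i$ is algebraic over $\mathbb R$. Given a nontrivial real relation among the $\omega_\alpha$, write its coefficients as integer combinations of such $c_i$. We find that a nontrivial Laurent monomial in the $e^{\phi_\alpha}$ is algebraic over $\mathbb R$, hence constant. This contradicts the assumption on the $\phi_\alpha$.

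*The $\xi_j$ are independent modulo the $\omega_\alpha$.* Otherwise, take a minimal dependent set $J$, say with $1\in J$. Then
$$\sum_{j\in J}c_j\xi_j=\omega,\tag{7}$$
where the $c_j$ are nonzero reals and $\omega$ is a real combination of the $\omega_\alpha$. Applying $d$ and eliminating $\xi_1$ gives
$$\eta_1\wedge\omega+\sum_{j\in J\setminus\{1\}}c_j(\eta_j-\eta_1)\wedge\xi_j=0.$$
By minimality, the $\omega_\alpha$ and the $\xi_j$ with $j\in J\setminus\{1\}$ are independent. So $\eta_j=\eta_1$ for all $j\in J$. Since $\eta_1\ne0$, we also have $\omega=c_0\eta_1$ with $c_0$ real.

With $t=f_1^2/2$, it follows that $f_j^2=2(t+k_j)$ for constants $k_j$. These are distinct because the $f_j$ are distinct up to sign. Put $w=(c_0+\sum_jc_j\Psi_j)/u_1$. Then (7) becomes
$$dw=\Big(w+\sum_{j\in J}\frac{c_je^{-k_j}}{f_j}\Big)dt.$$
Hence $w$ is algebraic over $\mathbb R(t)$ and satisfies $w'-w=\sum_jc_je^{-k_j}/f_j$.

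Pass to a finite Galois extension of $\mathbb R(t)$ containing $w$ and the $f_j$. Its Galois group commutes with $d/dt$ and acts on the $f_j$ by distinct sign characters. Projecting onto the character of $f_1$ gives a solution $w_1=Rf_1$ of $w_1'-w_1=c_1/f_1$ with $R\in\mathbb R(t)$. That is,
$$2t(R'-R)+R=c_1.$$
A pole of $R$ at a nonzero complex point would give a pole of higher order on the left. A pole of order $k$ at zero would survive with its leading coefficient multiplied by $1-2k$. So $R$ is a polynomial. If $R\neq0$ the left side has positive degree, and if $R=0$ then $c_1=0$. Both are contradictions. ∎

### D.3 Step 3: The two networks agree

Fix $x$, and regard each quantity $f$ computed by either network as the function $k\mapsto f(kx)$ on $K$.

Consider the first $\ell$ sublayers of $T$. Let $\Lambda_\ell$ be the additive group generated by $\mathbb R$, their attention scores, and the functions $f$ and $f^2/2$ for each of their preactivations $f$. Let $\mathcal R_\ell$ be the ring generated by $\mathcal O$, the $e^\phi$ for $\phi\in\Lambda_\ell$, the inverses of finite nonempty sums of these exponentials, and the $\Phi(f)$.

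The normalizers of $T$ are constant on the orbit, so the hidden coordinates after $\ell$ sublayers lie in $\mathcal R_\ell$. Hence $\Lambda_{\ell+1}\subset\mathcal R_\ell$, and by induction each $\mathcal R_\ell$ is closed under every $\partial$.

The group $\Lambda_\ell/\mathbb R$ is finitely generated and torsion-free. Choose representatives $\phi_\alpha$ of a basis, and representatives $f_j$ of the nonconstant preactivations up to sign. By Lemma 5, $\mathcal R_\ell$ is a localization of a polynomial ring over $\mathcal O$ in the $e^{\phi_\alpha}$ and $\Phi(f_j)$.

We can therefore define homomorphisms $\pi_\ell:\mathcal R_\ell\to\mathcal O$ that fix $\mathcal O$, by $\pi_0=\mathrm{Id}$ and
$$\pi_{\ell+1}(e^\phi)=\exp\Big(\int_K\pi_\ell(\phi)\Big),\qquad\pi_{\ell+1}(\Phi(f))=\Phi\Big(\int_K\pi_\ell(f)\Big).$$
These rules are consistent because $\int\pi_\ell$ is additive and fixes constants, and $\Phi(-t)=1-\Phi(t)$. They extend to the localization because the inverted elements go to positive constants. Comparing on generators shows inductively that $\pi_{\ell+1}$ extends $\pi_\ell$, so we write $\pi$ for all of them.

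By induction, $\pi$ maps each hidden coordinate of $T$ to the corresponding coordinate of $\bar T$. Indeed, suppose that $\pi(z_i)=\bar z_i$ for all $i$. Since $\nu(z_i)^2$ is constant, it equals its image $|\Pi\bar z_i|^2+\varepsilon$, and hence also the average of that image. So both networks divide by the same number. The defining rules of $\pi$ then carry the attention weights and the factors $\varphi(f)$ of $T$ to those of $\bar T$. The readout is handled in the same way, giving $\pi(T)=\bar T$.

Finally, equivariance says that $T(kx)=kT(x)$, whose coordinates lie in $\mathcal O$. Thus $T=\pi(T)=\bar T$ on the orbit of $x$. ∎

## E Proof of Theorem 4

Let $\mathcal P_j$ be the space of real polynomials in $j$ vectors of $\mathbb R^n$, with its natural $O(n)$-action. Note that $\mathcal P_i\otimes\mathcal P_j=\mathcal P_{i+j}$. Any $j<n$ vectors are fixed by a common reflection, so
$$\text{every }SO(n)\text{-invariant element of }\mathcal P_j\text{ is }O(n)\text{-invariant when }j<n.\tag{8}$$
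Our assumptions give $2\le k\le n/2$ and $(r+1)(k-1)<n$.

**Lemma 6.** *Every real irrep $S$ of $SO(n)$ with $\dim S<\frac12\binom nk$ is isomorphic to an $O(n)$-stable subspace of $\mathcal P_{k-1}$.*

*Proof.* We use the highest weight theory of $SO(n)$ (Fulton & Harris, 1991, Lectures 19 and 24). Let $\lambda\in\mathbb Z^{\lfloor n/2\rfloor}$ be the highest weight of a constituent of $S\otimes\mathbb C$, and suppose that it has $j$ nonzero entries. Let $\varpi$ be the vector of signs of the entries of $\lambda$. Then $\varpi$ and $\lambda-\varpi$ are dominant.

The weight $\varpi$ is the highest weight of $\Lambda^j\mathbb C^n$, or of one of its two halves if $j=n/2$. Every factor in Weyl's dimension formula weakly increases when a dominant weight is added. Hence $\dim S\ge\frac12\binom nj$, and so $j\le k-1$.

Let $\zeta_a=e_{2a-1}+\mathrm ie_{2a}$ and extend the inner product bilinearly. The polynomial
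$$\prod_{l=1}^{j}\Big(\det\big(\langle\zeta_a,v_b\rangle\big)_{a,b\le l}\Big)^{\lambda_l-\lambda_{l+1}}$$
is a highest weight vector of weight $\lambda$ in $\mathcal P_{k-1}\otimes\mathbb C$. So there is a nonzero equivariant map $S\otimes\mathbb C\to\mathcal P_{k-1}\otimes\mathbb C$. Its real or imaginary part embeds $S$ in $\mathcal P_{k-1}$.

Give the polynomials of sufficiently large bounded degree an $O(n)$-invariant inner product. The orthogonal projection onto the image of $S$ is then an $SO(n)$-invariant element of $\mathcal P_{2(k-1)}$. By (8) it is $O(n)$-invariant, so the image is $O(n)$-stable. ∎

By Lemma 6, each hidden representation extends to $O(n)$ as a direct sum of subrepresentations of $\mathcal P_{k-1}$. The standard action on the input and the trivial action on the output also have this form, being given by linear and constant polynomials. All these representations are self-dual.

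Consider a map of order $r$ between two of them. Each homogeneous part of a $B_\alpha$ or of an entry of $I$ in Definition 2 is an $SO(n)$-invariant tensor with at most $r+1$ factors. It therefore lies in a direct sum of copies of $\mathcal P_{(r+1)(k-1)}$, and is $O(n)$-invariant by (8). So every map in the composition is $O(n)$-equivariant, and $F$ is $O(n)$-invariant.

For the converse, split $x_1,\dots,x_n$ into at most $r+1$ groups of at most $k$ vectors. Form the wedge product of each group one vector at a time. This uses equivariant quadratic maps and the representations $\Lambda^j\mathbb R^n$ with $j\le k$, which have dimension at most $\binom nk$. The determinant is an $SO(n)$-invariant of degree at most $r+1$ in these wedge products, so one more map of order $r$ outputs it. ∎
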